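# Efficiency in Differentially Private Precision Matrix Estimation Is a Maximum Cut Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exact leading term of the local minimax risk for estimating a high-dimensional Gaussian precision matrix under $\rho$-concentrated differential privacy, as $\rho\to0$. For a known graph of growing average degree with small partial correlations, the cost of privacy is the value of an explicit concave maximization over the cut polytope of the graph. One Gaussian perturbation of a filtered sample covariance matrix attains it. For an unstructured, well-conditioned precision matrix $\Theta$, the optimal risk is $(\operatorname{tr}\Theta)^2/n+(\operatorname{tr}\Theta^{1/2})^4/(2\rho n^2)$, and it is attained adaptively in polynomial time. For general graphs, no polynomial-time private estimator is statistically efficient unless $\mathrm{NP}\subseteq\mathrm{BPP}$. A semidefinite estimator achieves every efficiency below the Goemans–Williamson constant $0.878\ldots$, and this threshold is optimal under the Unique Games Conjecture.

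## 1 Introduction

Fitting a Gaussian graphical model means estimating a precision matrix whose zeros are prescribed by a graph. Let the columns $x_1,\dots,x_n$ of a $p\times n$ matrix $X$ be independent draws from $\mathcal N(0,\Theta^{-1})$, and put $S=XX^T/n$. The maximum likelihood estimator minimizes
$$-\log|\Theta|+\operatorname{tr}(S\Theta)\tag{1.1}$$
over the model. Classical theory identifies the best possible risk to first order, and shows that this convex program attains it.

When the records are sensitive, one asks for differential privacy. Wang, Huai and Xu [1] and Su, Guo and Zhang [2] add Gaussian noise to $S$, as in [3], and then minimize a penalized version of (1.1). The argument of [2] is that noisy iterations accumulate privacy loss, so $S$ should be perturbed only once. This leaves open what the best possible private risk is, whether one perturbation reaches it, and whether it can be reached in polynomial time.

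Later work has mainly concerned rates, up to constant or logarithmic factors. Upper and lower bounds for unstructured covariance matrices are in [4–7], and structured matrices are treated in [8, 9]. Ferrando et al. [10] perturb selected entries of $S$ and fit a graphical model to them. Gaussian noise is known to be optimal among additive mechanisms in a high-dimensional limit [11], and nearly optimal among unbiased mechanisms [12]. Computational barriers to private estimation have been derived from planted-problem and low-degree conjectures [13, 14]. Computing sensitivity is NP-hard [15], but this alone does not limit the accuracy of algorithms that never compute it.

In this paper, we answer the three questions for $\rho$-zero-concentrated differential privacy (zCDP). This notion covers the algorithms of [2] and their iterative variants. Let $G$ have edge set $E$, and let $\mathrm{CUT}$ be the convex hull of the indicator vectors of its cuts. Under the conditions of Section 2.3, we prove that the local minimax risk at $\Theta$, in squared Frobenius norm, is asymptotic to
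$$\frac2n\sum_{jk\in E}\Theta_{jj}\Theta_{kk}+\frac{4}{\rho n^2}\max_{c\in\mathrm{CUT}}\Big(\sum_{jk\in E}\sqrt{\Theta_{jj}\Theta_{kk}\,c_{jk}}\Big)^2 .\tag{1.2}$$
The lower bound holds for every private estimator, and the upper bound uses one perturbation. For an edge-transitive graph and unit diagonal, the second term is $4|E|\operatorname{maxcut}(G)/(\rho n^2)$. Thus privacy costs twice as much on a bipartite graph as on a complete graph with the same number of edges.

Formula (1.2) has a computational consequence. The risk of a fast estimator can be measured by simulation, so a nearly efficient one would approximate the maximum in (1.2). We use this to show that the best efficiency achievable in polynomial time is the Goemans–Williamson constant, assuming the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. We know of no earlier exact risk for private precision matrix estimation in growing dimension, and of no earlier sharp limit on private statistical efficiency from a worst-case complexity assumption.

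Several ingredients have precedents. Our lower bound refines the score attack [16] and the van Trees method [17], which is used under privacy in [9]. The new step compares a record with its own coordinate sign flips. Unequal noise levels are used for mean estimation in [12, 18], and semidefinite relaxations for private marginals in [19]. The analysis of our first filter is related to subsampling theorems for the maximum cut [20]. The hardness proof builds on [21–23].

Section 2 gives the background and the model. Section 3 presents the algorithms, and Section 4 proves the risk bounds and the hardness result. Section 5 evaluates (1.2) on examples, and Section 6 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\circ$ for the entrywise product.

### 2.1 Differential privacy

Two datasets are neighboring if they differ in one column.

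**Definition 2.1 ([24]).** An algorithm is $\rho$-zCDP if its output densities $q,q'$ on any neighboring datasets satisfy $\int q^\alpha (q')^{1-\alpha}\le e^{\alpha(\alpha-1)\rho}$ for all $\alpha>1$.

**Proposition 2.2 ([24]).** Adding independent $\mathcal N(0,\Delta^2/(2\rho))$ noise to each coordinate of a statistic of $\ell_2$-sensitivity $\Delta$ is $\rho$-zCDP. The property is preserved by post-processing, and the parameters add under composition. It implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-differential privacy for every $\delta\in(0,1)$.

The algorithms of [2] are $\rho$-zCDP with $\rho=\epsilon^2/(4\log(1.25/\delta))$. For fixed $\epsilon$ and $\delta=1/n$, this tends to zero, which is the regime studied here.

### 2.2 The maximum cut and its relaxation

Let $G$ be a graph on $\{1,\dots,p\}$ with $m=|E|$ edges and maximum degree $d$. Define two convex subsets of $[0,1]^E$:
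$$\mathrm{CUT}=\operatorname{conv}\Big\{\Big(\frac{1-s_js_k}2\Big)_{jk\in E}:s\in\{\pm1\}^p\Big\},\qquad \mathrm{SDP}=\Big\{\Big(\frac{1-Y_{jk}}2\Big)_{jk\in E}:Y\succeq0,\ Y_{jj}=1\Big\}.$$
Both contain the constant vector $1/2$. Given numbers $a_e>0$, let $\Phi_{\rm cut}$ and $\Phi_{\rm sdp}$ be the maxima of $(\sum_e a_e\sqrt{c_e})^2$ over these two sets.

Put $\alpha_{\rm GW}=\min_{0<c\le1}\arccos(1-2c)/(\pi c)=0.878\ldots$. For each $c\in\mathrm{SDP}$, hyperplane rounding [25] gives a point of $\mathrm{CUT}$ that is coordinatewise at least $\alpha_{\rm GW}c$. Hence
$$\tfrac12\Big(\sum_ea_e\Big)^2\le\Phi_{\rm cut}\le\Phi_{\rm sdp}\le\Phi_{\rm cut}/\alpha_{\rm GW}.\tag{2.1}$$

For weights $w_e>0$, let $A$ be the weighted adjacency matrix and $W=\sum_ew_e$. The maximum of $\sum_ew_ec_e$ equals $W/2+\nu/4$, where, for the two sets respectively,
$$\nu=\max_{t\in[-1,1]^p}(-t^TAt),\qquad \nu=\min\Big\{\sum_j\lambda_j:\ A+\operatorname{diag}(\lambda)\succeq0,\ 0\le\lambda_j\le\sum_kA_{jk}\Big\}.\tag{2.2}$$
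The first formula follows from multilinearity, and the second from semidefinite duality. The upper bounds on $\lambda_j$ do not change the minimum, since complementary slackness gives $\lambda_j=-(AY)_{jj}$ at an optimum.

**Lemma 2.3.** For either set and every $\eta\in(0,1)$, there are weights $a_e\le w_e\le a_e/\eta$ with
$$W/2+\nu/4+\sum_ea_e^2/w_e\le(2+\sqrt2\,\eta)\sqrt\Phi.\tag{2.3}$$

*Proof.* Let $c^*$ attain $\Phi$. Its coordinates are positive, because the square root has infinite slope at zero. Take $w_e=a_e/\sqrt{c_e^*}$. By first-order optimality, $c^*$ maximizes $\sum_ew_ec_e$. Thus $W/2+\nu/4$ and $\sum_ea_e^2/w_e$ both equal $\sqrt\Phi$. Capping each $w_e$ at $a_e/\eta$ does not increase the first quantity. It increases the second by at most $\eta\sum_ea_e\le\eta\sqrt{2\Phi}$. $\square$

### 2.3 The model

Let $\mathbb S_G$ be the space of symmetric matrices supported on $E$ and the diagonal, and let $\Pi_G$ be the coordinate projection onto it. For a center $\Theta_0\in\mathbb S_G$, consider
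$$\mathcal P=\{\Theta\in\mathbb S_G:\|\Theta-\Theta_0\|\le r\}.$$
All quantities except a constant $\kappa\ge1$ may vary with $n$. We assume the following as $n\to\infty$.

- **(A1)** The eigenvalues of $\Theta_0$ lie in $[1/\kappa,\kappa]$, and $r_0^2:=\max_j\sum_{k\ne j}(\Theta_0)_{jk}^2\to0$.
- **(A2)** $\rho\to0$ and $p\log^4n/m\to0$.
- **(A3)** $r\to0$ and $\dfrac d{r^2}\Big(\dfrac1n+\dfrac m{\rho n^2}\Big)\to0$.

Condition (A1) does not force $\Theta_0$ to be nearly diagonal in spectral norm. It allows, for example, $I-\beta A_G/d$ with fixed $|\beta|<1$, where $A_G$ is the adjacency matrix. Condition (A3) makes the neighborhood larger than the estimation noise. The conditions imply $p\le m\le n^2$ and $d\ge\log p$ for large $n$.

Set $\theta_j=(\Theta_0)_{jj}$ and $a_{jk}=\sqrt{\theta_j\theta_k}$, and define
$$R_{\rm cut}=\frac2n\sum_ea_e^2+\frac{4\Phi_{\rm cut}}{\rho n^2},\qquad R_{\rm sdp}=\frac2n\sum_ea_e^2+\frac{4\Phi_{\rm sdp}}{\rho n^2}.$$

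We standardize each record by multiplying its $j$th coordinate by $\sqrt{\theta_j}$. Let $\Omega$ and $\Sigma=\Omega^{-1}$ be the resulting precision and covariance matrices, with central values $\Omega_0$ and $\Sigma_0$. The class $\mathcal P$ becomes a convex set $\mathcal Q$. The loss becomes $\|\widehat\Omega-\Omega\|_\theta^2$, where $\|M\|_\theta^2=\sum_{j,k}\theta_j\theta_kM_{jk}^2$.

Put $\omega=\max(r,r_0)$. The identities $\Sigma_0-I=-\Sigma_0(\Omega_0-I)$ and $\Sigma_0^{1/2}-I=(\Sigma_0^{1/2}+I)^{-1}(\Sigma_0-I)$ show that
$$\text{the columns of }\Sigma_0-I\text{ and }\Sigma_0^{1/2}-I\text{ have norm }O(\omega).\tag{2.4}$$
On $\mathcal Q$, both $\|\Sigma-\Sigma_0\|$ and $\|\Sigma^{1/2}-\Sigma_0^{1/2}\|$ are $O(r)$. Constants below may depend on $\kappa$, and those written $C_\eta$ also on $\eta$.

## 3 Methods

Both algorithms discard atypical records, perturb the sample covariance matrix once, and then post-process. The filter is designed so that any two surviving records have nearby statistics.

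### 3.1 Differentially private estimation calibrated by the maximum cut

Given weights $w$, let $D$ be diagonal with $D_j=\sum_kA_{jk}+2W/p$, so that $\operatorname{tr}D=4W$. Consider the following tests on a standardized record $x$, whose coordinates we denote by $x_j$:
$$\sum_{jk\in E}w_{jk}x_j^2x_k^2\le(1+\eta)W,\qquad\sum_jD_jx_j^4\le16W,\tag{3.1}$$
$$\sum_jx_j^2|(Av)_j|\le(1+\eta)\|Av\|_1+\eta\sqrt W\,\|D^{1/2}v\|\quad\text{for all }v\in\mathbb R^p.\tag{3.2}$$
Let $\mathcal H(M)=\Pi_G(\Sigma_0M\Sigma_0)$. This operator on $\mathbb S_G$ is self-adjoint, with spectrum bounded away from zero and infinity.

> **Algorithm 1** (DP-CUT)
>
> **Input:** standardized data $X$, the class $\mathcal Q$, privacy parameter $\rho$, tolerance $\eta\in(0,1)$.
> **Output:** $\widehat\Theta$.
>
> 1. Choose $w$ and $\nu$ as in Lemma 2.3 for the set $\mathrm{CUT}$.
> 2. Replace every record that fails (3.1) or (3.2) by zero. Let $S=XX^T/n$.
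> 3. Put $B=(1+\eta)^2(2W+\nu+6\eta W)+16p$ and $\widetilde S=\Pi_GS+\Xi$. Here $\Xi\in\mathbb S_G$ has independent centered Gaussian entries, up to symmetry, of variance $B/(2\rho n^2w_e)$ on edge $e$ and $B/(2\rho n^2)$ on the diagonal.
> 4. Starting from $\Omega_0$, repeat $\lceil3\log n\rceil$ times
> $$\Omega\leftarrow\operatorname{Proj}_{\mathcal Q}\big(\Omega+\mathcal H^{-1}(\Pi_G\Omega^{-1}-\widetilde S)\big),$$
> with projection in the norm $\|\cdot\|_\theta$. Return the result in the original scale.

Step 4 is a projected scoring iteration for (1.1) based on $\widetilde S$.

### 3.2 Differentially private estimation in polynomial time

For $\lambda$ feasible in (2.2), put $\Lambda=\operatorname{diag}(\lambda)+\eta D$. Then $\eta D\preceq\Lambda\preceq2D$. We replace (3.2) by the tests
$$x^T\Lambda x\le(1+\eta)\operatorname{tr}\Lambda,\qquad-\operatorname{diag}(x)A\operatorname{diag}(x)\preceq(1+\eta)\Lambda.\tag{3.3}$$

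> **Algorithm 2** (DP-SDP)
>
> 1. With $\nu=\sum_j\lambda_j$, minimize the left side of (2.3) over $a_e\le w_e\le a_e/\eta$ and $\lambda$ feasible in (2.2). Solve accurately enough that the value is at most $2(1+\eta)\sqrt{\Phi_{\rm sdp}}$.
> 2. Run steps 2–4 of Algorithm 1, with (3.3) in place of (3.2).

Step 1 and the projections are semidefinite programs, so Algorithm 2 runs in polynomial time. We suppress rounding errors. On a fine rational grid the tests can be done exactly, and discrete Gaussian noise gives the same privacy guarantee [26].

For each algorithm, with its own $\Phi$, the arithmetic–geometric mean inequality gives
$$(2W+\nu)\sum_ea_e^2/w_e\le4(1+\eta)^2\Phi.\tag{3.4}$$

**Theorem 3.1.** Algorithms 1 and 2 are $\rho$-zCDP.

*Proof.* The zero vector passes every test. By Proposition 2.2, it suffices to show that any two passing records $x,y$ satisfy
$$\sum_{jk\in E}w_{jk}(x_jx_k-y_jy_k)^2+\sum_j(x_j^2-y_j^2)^2\le B.$$
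Since $D_j\ge2W/p$, (3.1) bounds the second sum by $16p$. With $z=x\circ y$, it bounds the first by $2(1+\eta)W-z^TAz$. It remains to prove
$$-z^TAz\le(1+\eta)^2(\nu+6\eta W).\tag{3.5}$$

For Algorithm 2, (3.3) gives $-z^TAz\le(1+\eta)y^T\Lambda y\le(1+\eta)^2(\nu+4\eta W)$.

For Algorithm 1, average (3.2) over $x$ and $y$ and use $|z_j|\le(x_j^2+y_j^2)/2$. This gives
$$v^TAz\le(1+\eta)\|Av\|_1+\eta\sqrt W\|D^{1/2}v\|\quad\text{for all }v.$$
The right side is the support function of a sum of two compact convex sets. By separation,
$$Az=At+\eta\sqrt WD^{1/2}u\quad\text{for some }\|t\|_\infty\le1+\eta,\ \|u\|\le1.$$
We have $\|D^{1/2}z\|\le4\sqrt W$ by (3.1), and $\|D^{1/2}t\|\le2(1+\eta)\sqrt W$. Therefore
$$|z^TAz-t^TAt|=|(z+t)^TA(z-t)|\le(6+2\eta)\eta W.$$
Finally, $-t^TAt\le(1+\eta)^2\nu$ by (2.2), and (3.5) follows. $\square$

**Remark 3.2.** If $y=s\circ x$ for a sign vector $s$, then $y_jy_k=-x_jx_k$ on the edges cut by $s$. For a typical $x$, the weighted squared distance between the two statistics is about four times the weight of that cut. The filter ensures that no other replacement is appreciably worse. Section 4.2 shows that every estimator must pay for these sign flips.

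## 4 Theoretical analysis

### 4.1 Risk of the two algorithms

**Theorem 4.1.** Assume (A1)–(A3) and fix $\eta\in(0,1)$. Algorithm 1 satisfies
$$\sup_{\Theta\in\mathcal P}\mathbb E\|\widehat\Theta-\Theta\|_F^2\le\big((1+\eta)^7+o(1)\big)R_{\rm cut}.$$
Algorithm 2 satisfies the same bound with $R_{\rm sdp}\le R_{\rm cut}/\alpha_{\rm GW}$ in place of $R_{\rm cut}$. If $\eta\to0$ sufficiently slowly, the factor becomes $1+o(1)$.

The proof needs the fact that genuine records are rarely discarded.

**Lemma 4.2.** Uniformly over $\mathcal Q$, a record $x\sim\mathcal N(0,\Sigma)$ fails one of the tests with probability $O(n^{-3})$.

*Proof.* Put $\ell=3\log n$. A random variable exceeds $e$ times its $L^\ell$ norm with probability at most $n^{-3}$. We use Gaussian hypercontractivity: a polynomial $f$ of degree at most $k$ satisfies $\|f\|_{L^\ell}\le\ell^{k/2}\|f\|_{L^2}$. Note that $m/\kappa\le W\le C_\eta m$ and $D_j\le C_\eta p$.

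*Polynomial tests.* By (2.4), the two sums in (3.1) and $x^T\Lambda x$ have means $(1+o(1))W$, $(12+o(1))W$ and $(1+o(1))\operatorname{tr}\Lambda$. Each has degree at most four, and its $j$th partial derivative has $L^2$ norm at most $CD_j$. The Gaussian Poincaré inequality bounds each variance by $C\sum_jD_j^2\le C_\eta pW$. The centered $L^\ell$ norms are therefore at most $C_\eta\ell^2\sqrt{pW}=o(W)$. Since $\operatorname{tr}\Lambda\ge4\eta W$, these three tests hold with the required probability.

*Decoupling.* Let $\xi=x\circ x-\mathbb E(x\circ x)$, and let $g,g'$ be independent standard Gaussian vectors. For every seminorm $\mathsf n$,
$$\|\mathsf n(\xi)\|_{L^\ell}\le2\|\Sigma\|\,\|\mathsf n(g\circ g')\|_{L^\ell}.\tag{4.1}$$
Indeed, take an independent copy $x'$. By Jensen's inequality we may replace $\xi$ by $(x-x')\circ(x+x')$, whose factors are independent $\mathcal N(0,2\Sigma)$ vectors. Adding independent Gaussian noise to each factor raises its covariance to $2\|\Sigma\|I$. By Jensen's inequality again, this cannot decrease the moment.

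*Test (3.2).* Take
$$\mathsf n(\xi)=\sup_{\|D^{1/2}v\|\le1}\Big|\sum_j\xi_j\,|(Av)_j|\Big|.$$
The variables $g_jg_j'$ are independent and symmetric. The contraction principle [27, Theorem 4.12] removes the inner absolute values at the cost of a factor two. Hence
$$\|\mathsf n(g\circ g')\|_{L^\ell}\le2\big\|\,\|D^{-1/2}A(g\circ g')\|\,\big\|_{L^\ell}\le2\ell\|D^{-1/2}A\|_F\le C_\eta\ell\sqrt p=o(\sqrt W).$$
The second inequality uses Minkowski's inequality and hypercontractivity in each coordinate. Since $\max_j\Sigma_{jj}=1+o(1)$, (4.1) now gives (3.2).

*The matrix test in (3.3).* Put $M=-\Lambda^{-1/2}A\Lambda^{-1/2}\preceq I$. Let $M_+$ be its positive part, and let $u_j$ be the columns of $M_+^{1/2}$. Then $\sum_ju_ju_j^T\preceq I$, and
$$\|u_j\|^4\le(M^2)_{jj}=\sum_k\frac{A_{jk}^2}{\Lambda_{jj}\Lambda_{kk}}\le C_\eta\frac pm.$$
Take $\mathsf n(\xi)=\|\sum_j\xi_ju_ju_j^T\|$. Given $g'$, the matrix $\sum_jg_jg_j'u_ju_j^T$ is a Gaussian series with variance parameter at most $\sigma^2=\max_j(g_j')^2\max_j\|u_j\|^2$. Its norm exceeds $t$ with probability at most $2pe^{-t^2/(2\sigma^2)}$ [28]. Since $\ell\ge\log p$, (4.1) yields
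$$\|\mathsf n(\xi)\|_{L^\ell}\le C_\eta\ell(p/m)^{1/4}=o(1).$$
Thus $\|M_+^{1/2}\operatorname{diag}(x)\|^2\le\max_j\Sigma_{jj}+\mathsf n(\xi)\le1+\eta$ with the required probability. It follows that $\operatorname{diag}(x)M\operatorname{diag}(x)\preceq(1+\eta)I$, which is the test. $\square$

*Proof of Theorem 4.1.* For $\Omega,\Omega'\in\mathcal Q$ and $\Delta=\Omega-\Omega'$, the arguments of the projection in step 4 differ by
$$\mathcal H^{-1}\Pi_G\big(\Sigma_0\Delta\Sigma_0-\Omega^{-1}\Delta(\Omega')^{-1}\big).$$
Hence the iteration is a contraction with constant $O(r)$. If $\widetilde S$ is replaced by $\Pi_G\Sigma$, its fixed point is the true $\Omega$.

Let $Z=\Pi_G(S'-\Sigma)+\Xi$, where $S'$ is the sample covariance matrix before filtering. When no record is discarded,
$$\|\widehat\Omega-\Omega\|_\theta\le(1+O(r))\|\mathcal H^{-1}Z\|_\theta+O(n^{-3}\sqrt p).$$
The complementary event has probability $O(n^{-2})$, and the loss is always $O(p)$. Its contribution is $o(m/n)$.

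The matrix $Z$ is centered, and its covariance operator has norm at most $C_\eta(1/n+m/(\rho n^2))$. Apply (2.4) to the coordinate basis of $\mathbb S_G$. It shows that $\mathcal H-\mathrm{id}$, and hence $\mathcal H^{-1}-\mathrm{id}$, has squared Hilbert–Schmidt norm $O(\omega^2m)$. Consequently $\mathbb E\|(\mathcal H^{-1}-\mathrm{id})Z\|_\theta^2=o(R_{\rm cut})$.

Finally, $\operatorname{Var}(x_jx_k)=1+o(1)$ uniformly over edges, and $p=o(m)$. Therefore
$$\mathbb E\|Z\|_\theta^2=(1+o(1))\Big(\frac2n\sum_ea_e^2+\frac B{\rho n^2}\sum_e\frac{a_e^2}{w_e}\Big).$$
Since $B\le((1+\eta)^5+o(1))(2W+\nu)$, the theorem follows from (3.4). $\square$

### 4.2 A matching bound for every private estimator

**Theorem 4.3.** Assume (A1)–(A3). There is a prior on $\mathcal P$ under which every $\rho$-zCDP estimator has Bayes risk at least $(1-o(1))R_{\rm cut}$. Consequently,
$$\inf_{\widehat\Theta\ \rho\text{-zCDP}}\ \sup_{\Theta\in\mathcal P}\mathbb E\|\widehat\Theta-\Theta\|_F^2=(1+o(1))R_{\rm cut}.$$

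The key lemma limits what the output reveals about one record. Write $\bar\rho=e^{2\rho}-1$.

**Lemma 4.4.** Fix all records but one. Let the remaining record be $\Sigma^{1/2}g$, with $g$ standard Gaussian. Let $Y$ be the output of a $\rho$-zCDP algorithm, and put $Z=\mathbb E[gg^T-I\mid Y]$. As $\rho\to0$, uniformly in everything else:

1. $\mathbb E\sum_{e\in E}c_eZ_e^2\le(1+o(1))\rho/2$ for every $c\in\mathrm{CUT}$;
2. $\mathbb E\|Z\|_F^2\le2\bar\rho$;
3. $(1-\bar\rho)\operatorname{Var}f(Y)\le\mathbb E\operatorname{Var}(f(Y)\mid g)$ for every bounded $f$.

*Proof.* The output laws are mutually absolutely continuous. Let $q_g$ be their densities, $\bar q=\mathbb E_gq_g$, and $L(y,g)=q_g(y)/\bar q(y)$. By Jensen's inequality,
$$\int q_g^\alpha\bar q^{1-\alpha}\le e^{\alpha(\alpha-1)\rho},\qquad\alpha>1.\tag{4.2}$$
Put $u=\rho^{1/4}$. Taking $\alpha=u/(2\rho)$ shows that $\{q_g>e^u\bar q\}$ has $\bar q$-probability at most $e^{-u^2/(4\rho)}$. Split the next integral according to this event. Off the event, use Definition 2.1 with $\alpha=2$. On it, use Cauchy–Schwarz and (4.2) with $\alpha=4$. For all $g,g'$,
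$$\int\frac{(q_g-q_{g'})^2}{\bar q}\le e^u\bar\rho+\sqrt2\,e^{6\rho-u^2/(8\rho)}=(2+o(1))\rho.\tag{4.3}$$

The functions $g_jg_k$, $j<k$, are orthonormal, and $Z_{jk}(y)$ is the corresponding coefficient of $L(y,\cdot)$. For a sign vector $s$, the coefficient of $L(y,g)-L(y,s\circ g)$ is $(1-s_js_k)Z_{jk}(y)$. Bessel's inequality gives
$$4\sum_{jk\in E:\,s_j\ne s_k}Z_{jk}(y)^2\le\mathbb E_g\big(L(y,g)-L(y,s\circ g)\big)^2.$$
Integrate against $\bar q$, apply (4.3), and average over $s$. This proves part 1.

Bessel's inequality for all Hermite polynomials of degree two gives $\|Z(y)\|_F^2\le2\mathbb E_g(L(y,g)-1)^2$. Part 2 follows from (4.2).

Finally, Cauchy–Schwarz and (4.2) give $(\mathbb E[f\mid g]-\mathbb Ef)^2\le\bar\rho\operatorname{Var}f$. The law of total variance gives part 3. $\square$

*Proof of Theorem 4.3.* After projection onto $\mathcal Q$, we may assume that the output $Y=\widehat\Omega$ is bounded.

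*The prior.* For $h\in\mathbb R^E$, let $H(h)\in\mathbb S_G$ have edge entries $h$ and zero diagonal. Put $\Omega=\Omega_0+H(h)$, $r_1=r/\kappa$ and
$$\psi(h)=\min\{1,(2-2\|H(h)\|/r_1)_+\}.$$
Let $\pi$ be proportional to $\psi^2$ times the density of $\mathcal N(0,\tau^2I)$. It is supported on parameters with $\Omega\in\mathcal Q$.

Under the Gaussian law, $\mathbb E\|H(h)\|\le C\tau(\sqrt d+\sqrt{\log p})$ by [29]. Taking $\tau$ to be a small constant times $r_1/\sqrt d$ therefore ensures $\mathbb E\psi^2\ge1/2$. The function $\psi$ is $C/r$-Lipschitz. Thus every direction $b$ with $\|b\|\le2$ satisfies
$$\int\frac{(\partial_b\pi)^2}{\pi}\le C(r^{-2}+\tau^{-2})\le I_0:=C'd/r^2.$$
By (A3), $I_0=o(n)$ and $mI_0=o(\rho n^2)$.

*Directions.* Let $\mathcal E(M)\in\mathbb R^E$ list the edge entries of a symmetric matrix $M$. The score of one record with respect to $h$ is $U(x)=-\mathcal E(xx^T-\Sigma)$. Its covariance matrix has bounded norm and diagonal entries $1+o(1)$.

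Let $c^*$ attain $\Phi_{\rm cut}$. Put $c=(1-\sqrt\omega)c^*+\sqrt\omega/2\in\mathrm{CUT}$ and $\Gamma=\operatorname{diag}(\sqrt{c_e})$. By (2.4), the linear map
$$M\longmapsto\Gamma\,\mathcal E(\Sigma_0^{1/2}M\Sigma_0^{1/2}-M)$$
has squared Hilbert–Schmidt norm $O(\omega^2m)$. Let $P$ be the orthogonal projection of $\mathbb R^E$ whose kernel is spanned by its left singular vectors with singular value above $\sqrt\omega$. This kernel has dimension $O(\omega m)$. Throughout $\mathcal Q$,
$$\|P\Gamma\mathcal E(\Sigma^{1/2}M\Sigma^{1/2})\|\le\|\Gamma\mathcal E(M)\|+C\sqrt\omega\,\|M\|_F.\tag{4.4}$$

Let $\mathbf 1_e$ be a coordinate vector and set $b_e=c_e^{-1/2}\Gamma P\mathbf 1_e$. Then
$$\sum_e\|b_e-\mathbf 1_e\|^2\le2\omega^{-1/2}\operatorname{tr}(I-P)=O(\sqrt\omega\,m).$$
Call $e$ good if $\|b_e-\mathbf 1_e\|^2\le\omega^{1/4}$. All but $o(m)$ edges are good.

Let $X_{-i}$ denote the records other than the $i$th, and let $U_i$ be the score of the $i$th. With expectations now including the prior, define
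$$\zeta_i=\mathbb E[U_i\mid h,X_{-i},Y],\qquad J_e=\frac n{1-\bar\rho}\sum_i\mathbb E\langle b_e,\zeta_i\rangle^2.$$
Given $(h,X_{-i})$, we have $\zeta_i=-\mathcal E(\Sigma^{1/2}Z\Sigma^{1/2})$ with $Z$ as in Lemma 4.4. Parts 1 and 2 of that lemma and (4.4) give
$$\sum_ec_eJ_e=\frac n{1-\bar\rho}\sum_i\mathbb E\|P\Gamma\zeta_i\|^2\le(1+o(1))\frac{\rho n^2}2.\tag{4.5}$$

*The risk on one edge.* Fix a good edge $e$ and put $b=b_e$. Define
$$f=\widehat\Omega_e-(\Omega_0)_e,\qquad\bar f=\mathbb E[f\mid X],\qquad\mu(h)=\mathbb E[f\mid h].$$
Then $\mathbb E(f-h_e)^2=V_0+V_1+V_2$, where
$$V_0=\mathbb E(\mu-h_e)^2,\qquad V_1=\mathbb E(\bar f-\mu)^2,\qquad V_2=\mathbb E(f-\bar f)^2.$$
The density $\pi$ is Lipschitz with compact support. Integration by parts gives
$$1-o(1)\le\langle b,\mathbf 1_e\rangle=\int(\mu-h_e)\,\partial_b\pi+T\le\sqrt{V_0I_0}+T,\tag{4.6}$$
where $T=\mathbb E\,\partial_b\mu=\sum_i\mathbb E[f\langle b,U_i\rangle]$.

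We bound $T$ in two ways. Given $h$, the variables $\langle b,U_i\rangle$ are independent and centered, with variance $1+o(1)$. Hence
$$T=\mathbb E\Big[(\bar f-\mu)\sum_i\langle b,U_i\rangle\Big]\le\sqrt{(1+o(1))nV_1}.$$
Next put $f_i=\mathbb E[f\mid h,X_{-i}]$. Part 3 of Lemma 4.4 gives $\mathbb E(f-f_i)^2\le V_2/(1-\bar\rho)$. Hence also
$$T=\sum_i\mathbb E\big[(f-f_i)\langle b,\zeta_i\rangle\big]\le\sqrt{J_eV_2}.$$
Insert each bound into (4.6) and apply Cauchy–Schwarz. Uniformly over good edges,
$$\frac{V_0}2+V_1\ge\frac{1-o(1)}{n+2I_0},\qquad\frac{V_0}2+V_2\ge\frac{1-o(1)}{J_e+2I_0}.$$

*Summation.* Add these inequalities, multiply by $2a_e^2$, and sum over good edges. The first terms give $(2-o(1))\sum_ea_e^2/n$. For the second terms, Cauchy–Schwarz and (4.5) give
$$2\sum_{e\text{ good}}\frac{a_e^2}{J_e+2I_0}\ge\frac{2\big(\sum_{e\text{ good}}a_e\sqrt{c_e}\big)^2}{\sum_ec_eJ_e+2mI_0}\ge(1-o(1))\frac{4\Phi_{\rm cut}}{\rho n^2}.$$
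This proves the Bayes bound. Theorem 4.1 supplies the matching upper bound. $\square$

### 4.3 Unstructured precision matrices

For the complete graph, the restriction on off-diagonal entries disappears, and the estimator need not know the center. Define
$$R(\Theta)=\frac{(\operatorname{tr}\Theta)^2}n+\frac{(\operatorname{tr}\Theta^{1/2})^4}{2\rho n^2},\qquad s_n^2=\frac pn+\frac{p^3}{\rho n^2}.$$

**Theorem 4.5.** Suppose that $\rho\to0$, $\log^4n/p\to0$ and $s_n\to0$. There is a polynomial-time $\rho$-zCDP estimator with risk at most $(1+o(1))R(\Theta)$, uniformly over all $\Theta$ with eigenvalues in $[1/\kappa,\kappa]$. Conversely, let $\Theta_0$ be any such matrix, and let $r\to0$ with $s_n/r\to0$. Every $\rho$-zCDP estimator has maximum risk at least $(1-o(1))R(\Theta_0)$ on $\{\|\Theta-\Theta_0\|\le r\}$.

*Proof.* The problem is invariant under rotations, so we may take $\Theta_0$ diagonal. Then (A1)–(A3) hold.

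For the weights $w=a$, the matrix $A+\operatorname{diag}(\theta)$ is positive semidefinite of rank one. Thus $\sum_ea_ec_e\le\frac12\sum_ea_e+\frac14\operatorname{tr}\Theta_0$ on $\mathrm{SDP}$. By Cauchy–Schwarz and (2.1), both $\Phi_{\rm cut}$ and $\Phi_{\rm sdp}$ are asymptotic to
$$\tfrac12\Big(\sum_ea_e\Big)^2\sim\tfrac18(\operatorname{tr}\Theta_0^{1/2})^4.$$
Also $2\sum_ea_e^2\sim(\operatorname{tr}\Theta_0)^2$. Hence $R_{\rm cut}\sim R_{\rm sdp}\sim R(\Theta_0)$, and Theorem 4.3 gives the lower bound.

For the upper bound, reserve $n_0=\lceil n\sqrt{s_n}\rceil=o(n)$ records. Replace those with squared norm above $4\kappa p$ by zero, and release their sample covariance matrix by Proposition 2.2. Clip its eigenvalues to $[1/\kappa,\kappa]$ and invert to obtain $\Theta_0$. By the standard spectral norm bounds for Gaussian matrices,
$$\|\Theta_0-\Theta\|\le C\Big(\sqrt{p/n_0}+\frac{p^{3/2}}{n_0\sqrt\rho}\Big)=O(\sqrt{s_n})$$
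except with probability $O(ne^{-cp})$.

Run Algorithm 2 on the remaining records, in an eigenbasis of $\Theta_0$, with $r=s_n^{1/4}$ and $\eta\to0$ slowly. Conditionally on a successful first stage, Theorem 4.1 bounds the risk by $(1+o(1))R(\Theta_0)=(1+o(1))R(\Theta)$. Failure contributes $O(pne^{-cp})=o(R(\Theta))$. The stages use disjoint records, so the procedure is $\rho$-zCDP. $\square$

### 4.4 The limit of polynomial-time efficiency

In this subsection $\Theta_0=I$. A polynomial-time estimator is a randomized machine that receives $(G,\rho,r)$, reads polynomially many bits of the data, runs in polynomial time, and is $\rho$-zCDP for every $G$. It has *efficiency* $\beta$ if its maximum risk on $\mathcal P$ is at most $(1/\beta+o(1))R_{\rm cut}$ along every sequence satisfying (A2)–(A3).

**Theorem 4.6.**

1. Every efficiency $\beta<\alpha_{\rm GW}$ is achievable in polynomial time.
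2. There is a constant $\beta_0<1$ such that no efficiency above $\beta_0$ is achievable in polynomial time, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
3. Under the Unique Games Conjecture, part 2 holds with $\beta_0=\alpha_{\rm GW}$.

Hardness of the maximum cut does not suffice by itself, since $\Phi_{\rm cut}$ rewards random cuts that cut all edges about equally often. For a graph $F$ whose edge weights sum to one, let $\operatorname{mc}(F)$ be its maximum cut weight, and put
$$\phi(F)=\max_{c\in\mathrm{CUT}}\big(\mathbb E_{e\sim F}\sqrt{c_e}\big)^2\le\operatorname{mc}(F).$$

We need two published results. A *shift game* is a distribution over constraints $(v,u,b)$, meaning $\sigma(v)=\sigma(u)+b$ in $\mathbb Z_Q$, where $v$ and $u$ range over disjoint sets of variables. Its value is the largest weight of constraints satisfied by one labeling $\sigma$.

Given $c_0\in(1/2,1)$, the *test graph* of the game has vertices $(u,x)$ with $x\in\{\pm1\}^{\mathbb Z_Q}$. To draw an edge, first draw $v$, and then two independent constraints $(v,u,b)$ and $(v,u',b')$ at $v$. Draw $x$ uniformly, and obtain $y$ by flipping each coordinate independently with probability $c_0$. The edge joins $(u,(x_{i+b})_i)$ to $(u',(y_{i+b'})_i)$.

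**Lemma 4.7.**

(a) ([21]) For some $\gamma>0$, it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least a fraction $\gamma$ of the edges monochromatic.

(b) ([22, 23]) Under the Unique Games Conjecture, for every $\gamma>0$ there are arbitrarily large $Q$ for which it is NP-hard to distinguish shift games of value at least $1-\gamma$ from those of value at most $\gamma$. For every $c_0$ and $\varepsilon>0$, if $\gamma$ is small enough, independently of $Q$, then in the latter case the test graph has maximum cut at most $\arccos(1-2c_0)/\pi+\varepsilon$.

**Lemma 4.8.** For some constants $0<s<c$, it is NP-hard to distinguish loopless weighted graphs with $\phi(F)\ge c$ from those with $\operatorname{mc}(F)\le s$. Under the Unique Games Conjecture, $s/c$ can be taken arbitrarily close to $\alpha_{\rm GW}$.

*Proof.* Start from an instance of Lemma 4.7(a). For each edge $uv$, form a cloud whose vertices are all maps from the six proper 3-colorings of $\{u,v\}$ to $\{1,2,3,4\}$. Join two maps if they differ at all six arguments.

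Identify a map that depends only on the color of $u$ with the same function in every other cloud at $u$. Only constant maps are functions of each endpoint's color separately. Thus distinct vertices of a cloud are never identified. Let $F$ be the union of the clouds, with equal weights.

If the instance has a proper 3-coloring, evaluating each map at it properly 4-colors $F$. A random split of the four colors into two pairs cuts every edge with probability $2/3$. Hence $\phi(F)\ge2/3$.

For the converse we use the spectrum of tensor powers of complete graphs, as in [30]. The random walk on a cloud has eigenvalues $(-1/3)^j$. A cut therefore contains at most $2/3$ of the cloud's edges. Equality holds only if its sign function is a sum of centered functions of single arguments. Such a sum takes at least three values if two summands are nonconstant. So a cut attaining equality depends on exactly one argument, which is a proper coloring of $\{u,v\}$.

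The restriction of this cut to the shared vertices at $u$ determines the color of $u$. The clouds attaining equality therefore give a consistent coloring that is proper on their edges. In the negative case of Lemma 4.7(a), at least a fraction $\gamma$ of the clouds lose an edge. Each cloud has $12^6/2$ edges, so $\operatorname{mc}(F)\le2/3-2\gamma/12^6$.

For the second assertion, let $F$ be the test graph, with $c_0$ attaining the minimum that defines $\alpha_{\rm GW}$. Suppose $\sigma$ satisfies weight at least $1-\gamma$. Choose $t\in\mathbb Z_Q$ uniformly, and give $(u,x)$ the sign $x_{\sigma(u)+t}$. If both constraints defining an edge are satisfied, its endpoints receive $x_{\sigma(v)+t}$ and $y_{\sigma(v)+t}$. Its probability of being cut is then the fraction of coordinates in which $x$ and $y$ differ. Consequently
$$\phi(F)\ge(1-2\gamma)^2\Big(\mathbb E\sqrt{\operatorname{Bin}(Q,c_0)/Q}\Big)^2,$$
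which tends to $c_0$ as $\gamma\to0$ and $Q\to\infty$. Lemma 4.7(b) bounds the negative case. Loops have total weight at most $c_0^Q$, and deleting them changes both bounds negligibly. $\square$

*Proof of Theorem 4.6.* Part 1 follows from Theorem 4.1. For the other parts, suppose that an estimator has efficiency $\beta>s/c$. We use it to solve the problem of Lemma 4.8.

Let $F$ have $N$ vertices and edge weights $F_{uv}$. Form a simple graph $G$ by taking $N^2$ copies of each vertex and joining each copy of $u$ to each copy of $v$ independently with probability $F_{uv}$. Then $p=N^3$. By multilinearity, every cut has expected size at most $N^4\operatorname{mc}(F)$.

By Bernstein's inequality and a union bound, with probability $1-o(1)$ we have $m\sim N^4$ and every cut is within $O(N^{7/2})$ of its expectation. Cauchy–Schwarz gives $\Phi_{\rm cut}\le m\operatorname{maxcut}(G)$. In the other direction, lift an optimal random cut of $F$ to $G$. The resulting sum $\sum_e\sqrt{c_e}$ concentrates around $N^4\sqrt{\phi(F)}$. Thus, with probability $1-o(1)$,
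$$\phi(F)-o(1)\le\Phi_{\rm cut}/m^2\le\operatorname{mc}(F)+o(1).\tag{4.7}$$

Choose $n=m$ and $\rho=r=1/\lceil\log m\rceil$. Conditions (A2)–(A3) hold, and $\rho R_{\rm cut}/4=\Phi_{\rm cut}/m^2+o(1)$. Clip the entries of the estimator to $[-2,2]$, which preserves privacy and does not increase its loss. Let $\mathcal B$ be its Bayes risk under the prior of Theorem 4.3. That theorem and the assumed efficiency give
$$(1-o(1))R_{\rm cut}\le\mathcal B\le(1/\beta+o(1))R_{\rm cut}.$$
These bounds are uniform over the graphs in question, since they hold along every sequence. By (4.7), $\rho\mathcal B/4$ is at least $c-o(1)$ in the positive case and at most $s/\beta+o(1)$ in the negative case.

The prior can be sampled by rejection with acceptance probability at least $1/2$. The bits of the Gaussian data read by the estimator can be simulated in polynomial time with negligible error. The loss is $O(p^2)$, so polynomially many trials estimate $\rho\mathcal B/4$ to any fixed accuracy. Since $s/\beta<c$, this distinguishes the two cases and gives $\mathrm{NP}\subseteq\mathrm{BPP}$. $\square$

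## 5 Examples

Take unit diagonal and an edge-transitive graph. Averaging over automorphisms shows that an optimal $c$ is constant. Hence $\Phi_{\rm cut}/m^2$ is the maximum cut fraction, and $\Phi_{\rm sdp}/m^2$ is its semidefinite relaxation. Table 1 lists the limiting values. Its last column is the efficiency guaranteed for Algorithm 2 when the privacy term dominates.

| Graph | $\Phi_{\rm cut}/m^2$ | $\Phi_{\rm sdp}/m^2$ | Efficiency |
|---|---|---|---|
| Complete | $1/2$ | $1/2$ | $1$ |
| Balanced complete tripartite | $2/3$ | $3/4$ | $0.889$ |
| Balanced blow-up of the 5-cycle | $4/5$ | $(1+\cos(\pi/5))/2$ | $0.884$ |
| Complete bipartite | $1$ | $1$ | $1$ |

*Table 1. The optimal privacy term is $4m^2/(\rho n^2)$ times the second column.*

The first row explains the factor $\sqrt2$ in the sensitivity used in [2]. It improves on the generic factor $2$ because a cut contains only about half the edges of a complete graph. The last row shows that no private estimator can obtain such a saving on a bipartite graph.

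## 6 Conclusion

We have found the exact first-order risk of private precision matrix estimation for unstructured models and for graphical models with small partial correlations. A single perturbation of the sample covariance matrix is locally optimal once it is correctly filtered and calibrated. The calibration is a maximum cut problem, and its computational hardness applies to every private estimator.

The results assume a known graph of growing average degree, and the lower bound concerns zCDP with $\rho\to0$. We have not determined the exact risk for unknown graphs, for strong partial correlations on incomplete graphs, or over all $(\epsilon,\delta)$-differentially private estimators.
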